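# Nonlinear Proximal Decomposition without Strong Convexity and with Vanishing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kyono and Fukushima extended the decomposition method of Chen and Teboulle to Bregman functions that contain a quadratic term. Their convergence theorem also requires step sizes bounded away from zero and summable errors. We weaken all three requirements for separable convex programs that have a saddle point, assuming that the effective domains meet the zones of the Bregman functions and lie in their closures. With a backtracking rule that may drive the step sizes to zero, the primal and dual iterates converge to a saddle point for every pair of boundary coercive Bregman functions. No step size sequence fixed in advance has this property. For strongly convex Bregman functions and nonincreasing step sizes $c_k$ that eventually satisfy a standard upper bound, convergence with errors $\epsilon_k$ is guaranteed if and only if $\sum c_k^2=\infty$ and $\sum c_k\epsilon_k<\infty$. In both results the limit may lie on the boundary of the zones.

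**Key Words.** Proximal decomposition, Bregman function, vanishing step sizes, backtracking, convex programming.

## 1 Introduction

Let $T$ be a maximal monotone operator on $\Re^n$ that has a zero. The *proximal point algorithm* (PPA) seeks such a zero by the iteration
$$x^{k+1}=(I+c_kT)^{-1}(x^k).$$
Rockafellar [20] proved convergence when the step sizes $c_k$ are bounded away from zero, and Brézis and Lions [3] showed that $\sum c_k^2=\infty$ is enough. The *nonlinear PPA* [8] replaces the identity by the gradient of a Bregman function $h$:
$$x^{k+1}=(\nabla h+c_kT)^{-1}(\nabla h(x^k)).$$
For convex minimization, this method needs neither strong convexity of $h$ nor a positive lower bound on $c_k$ [6, 10].

We seek the same freedom in a decomposition method for the problem
$$\text{(P)}\qquad \min_{x\in\Re^n,\ z\in\Re^m}\ f(x)+g(z)\quad\text{s.t.}\quad z=Ax,$$
where $f$ and $g$ are closed proper convex functions and $A\in\Re^{m\times n}$. We write
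$$u=(x,z),\qquad F(u)=f(x)+g(z),\qquad Bu=Ax-z,\qquad L(u,y)=F(u)+\langle y,Bu\rangle .$$
Let $F^*$ and $U^*$ be the optimal value and the solution set of (P). If the Lagrangian $L$ has a saddle point, then its saddle points form the set $U^*\times Y^*$, where
$$Y^*=\{y\in\Re^m\mid L(u,y)\ge F^*\ \text{for all } u\}.$$

Kyono and Fukushima [11] proposed the *nonlinear predictor corrector proximal multiplier method* (NPCPMM):
$$\begin{aligned}
p^{k+1}&=y^k+c_k(Ax^k-z^k),\\
x^{k+1}&\simeq\arg\min_x\{f(x)+\langle p^{k+1},Ax\rangle+c_k^{-1}D_\varphi(x,x^k)\},\\
z^{k+1}&\simeq\arg\min_z\{g(z)-\langle p^{k+1},z\rangle+c_k^{-1}D_\psi(z,z^k)\},\\
y^{k+1}&=y^k+c_k(Ax^{k+1}-z^{k+1}).
\end{aligned}$$
Here $D_\varphi$ and $D_\psi$ are the D-functions of Bregman functions $\varphi$ and $\psi$. The quadratic case is the method of Chen and Teboulle [7]. The convergence theorem of [11] assumes that
$$\varphi=\varphi_0+\frac\mu2\|\cdot\|^2,\qquad \psi=\psi_0+\frac\nu2\|\cdot\|^2\qquad(\mu,\nu>0) \tag{1}$$
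with boundary coercive Bregman functions $\varphi_0,\psi_0$. It also assumes that, for some $\delta>0$,
$$\delta<c_k<\min\left\{\frac{\sqrt\nu}{2},\frac{\sqrt\mu}{2\|A\|}\right\}-\delta,\qquad \sum_k\epsilon_k<\infty, \tag{2}$$
where $\epsilon_k$ is the total error allowed in the two minimizations.

Versions with other proximal distances were studied in [1, 21]. For $\varphi=\psi=\frac12\|\cdot\|^2$ and a constant step size $c$, the upper bound has been relaxed to $c^2(\|A\|^2+1)<1$ (see [2]) and then to $c^2(\|A\|^2+1)<4/3$ [13].

With a constant step size, the NPCPMM is a Bregman primal-dual method of the type analyzed by Chambolle and Pock [5]. They assume strongly convex kernels, as do Jiang and Vandenberghe [9], whose line search keeps the step sizes bounded away from zero. Silveti-Falls, Molinari and Fadili [23] replace strong convexity by a global bound on the coupling term in terms of the D-functions, and use nondecreasing step sizes.

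Boundary solutions cause a further difficulty. For Bregman proximal multiplier methods with step sizes bounded away from zero, Laude [12] proves convergence of the primal-dual sequence when an interior solution exists, and gives ergodic and subsequential results otherwise. Orabona [16] proves convergence, allowing boundary limits, for optimistic multiplicative weights with a constant step size on smooth saddle problems over simplices.

This paper proves a general convergence theorem for the NPCPMM (Theorem 1). When $L$ has a saddle point and the domain conditions of Section 4 hold, it has the following consequences.

- The quadratic terms in (1) can be removed. With a backtracking rule that does not use $\|A\|$, the method converges for every pair of boundary coercive Bregman functions (Theorem 2). No prescribed step size sequence works for all of them, and for $\varphi(x)=x^4/4$ every constant step size can fail (Example 1).
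- For strongly convex Bregman functions, and nonincreasing step sizes satisfying the upper bound (17) below, the exact conditions for guaranteed convergence are $\sum c_k^2=\infty$ and $\sum c_k\epsilon_k<\infty$ (Theorem 3). Suitable step sizes therefore tolerate any errors $\epsilon_k=o(k^{-1/2})$, and this order is sharp for nonincreasing step sizes (Corollary 1).

Theorem 3 contains the theorem of [11]. We do not try to optimize the upper bound on $c_k$. We know of no earlier convergence theorem for this method that covers all boundary coercive Bregman functions, or that allows vanishing step sizes together with boundary solutions.

The main step is Proposition 3. It compares each iterate with all later primal iterates and then sums by parts, in analogy with the virial identity of mechanics. The use of iterates as comparison points is familiar from last-iterate analyses of subgradient methods [22]. Backtracking for primal-dual methods appears in [9, 14], an additive tolerance in a backtracking test in [15], errors weighted by step sizes in [10], and relative errors measured by D-functions in [24].

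Section 2 collects definitions and two lemmas, and Section 3 states the algorithm and the step size rule. Section 4 proves convergence. Section 5 gives counterexamples, and Section 6 concludes.

## 2 Preliminaries

We use the same class of functions as [11].

**Definition 1 (Bregman function)** *Let $S$ be a nonempty open convex subset of a Euclidean space, with closure $\bar S$. A function $h:\bar S\to\Re$, with D-function*
$$D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle\qquad(u\in\bar S,\ v\in S),$$
*is a Bregman function with zone $S$ if:*

*(i) $h$ is continuous and strictly convex on $\bar S$;*

*(ii) $h$ is of class $C^1$ on $S$;*

*(iii) $\{v\in S\mid D_h(u,v)\le\alpha\}$ is bounded for all $u\in\bar S$ and $\alpha\in\Re$;*

*(iv) $D_h(u,v^k)\to0$ whenever $v^k\in S$ and $v^k\to u$.*

**Definition 2 (Boundary coerciveness)** *A Bregman function $h$ is boundary coercive if $D_h(u,v^k)\to\infty$ whenever $u\in S$ and $v^k\in S$ tends to a boundary point of $S$.*

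We set $h=+\infty$ outside $\bar S$. A boundary coercive Bregman function has no subgradient at any boundary point of $S$ [4, Lemma 1]. Examples that are not strongly convex include $\sum_i x_i\log x_i$ on the nonnegative orthant and $\sum_i|x_i|^q$ on $\Re^n$, where $q>1$ and $q\ne2$.

The following property, a form of total convexity (compare [24]), will take the place of strong convexity.

**Lemma 1** *Let $h$ be a Bregman function with zone $S$, let $W\subseteq S$ be bounded, and let $s>0$. There is $\omega_s>0$ such that*
$$D_h(u,v)\ge\omega_s\|u-v\|\qquad\text{whenever } u\in\bar S,\ v\in W,\ \|u-v\|\ge s .$$

**Proof** Let $u'$ be the point of the segment $[v,u]$ at distance $s$ from $v$. Since $D_h(\cdot,v)$ is convex and vanishes at $v$, we have $D_h(u,v)\ge s^{-1}\|u-v\|D_h(u',v)$. Moreover,
$$D_h(u',v)\ge D_h(u',v)-2D_h\Big(\frac{u'+v}2,v\Big)=h(u')+h(v)-2h\Big(\frac{u'+v}2\Big).$$
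By (i), the last expression is positive and continuous on the compact set $\{(u',v)\in\bar S\times\bar W\mid\|u'-v\|=s\}$. Hence it has a positive lower bound there. ∎

**Lemma 2** *Let $\{\ell_k\}$ be positive and nonincreasing, and let $\alpha_k\ge0$ and $\beta_k>0$. If $\sum\ell_k\alpha_k<\infty$ and $\sum\ell_k\beta_k=\infty$, then*
$$\liminf_{N\to\infty}\frac{\sum_{k<N}\alpha_k}{\sum_{k<N}\beta_k}=0 .$$

**Proof** Otherwise there are $\theta,C>0$ such that $s_N:=\sum_{k<N}(\alpha_k-\theta\beta_k)\ge-C$ for all $N$. Summation by parts gives
$$\sum_{k<N}\ell_k(\alpha_k-\theta\beta_k)=\ell_{N-1}s_N+\sum_{k=1}^{N-1}(\ell_{k-1}-\ell_k)s_k\ge-C\ell_0 .$$
But the left-hand side tends to $-\infty$. ∎

For $x\in\operatorname{dom}f$, the $\epsilon$-subdifferential $\partial_\epsilon f(x)$ consists of the vectors $\gamma$ with $f(x')\ge f(x)+\langle\gamma,x'-x\rangle-\epsilon$ for all $x'$. It is empty for $x\notin\operatorname{dom}f$.

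## 3 Algorithm

The iteration is that of [11], without the restrictions (1) and (2).

**Algorithm — NPCPMM**

**Step 0:** Take Bregman functions $\varphi$ and $\psi$ with zones $S_X\subseteq\Re^n$ and $S_Z\subseteq\Re^m$, and a point $(x^0,z^0,y^0)\in S_X\times S_Z\times\Re^m$. Set $k:=0$.

**Step 1:** Select $c_k>0$ and $a_k,b_k\ge0$, and put $p^{k+1}=y^k+c_k(Ax^k-z^k)$.

**Step 2:** Find $x^{k+1}\in S_X$ and $z^{k+1}\in S_Z$ satisfying
$$\begin{aligned}
c_k^{-1}\{\nabla\varphi(x^k)-\nabla\varphi(x^{k+1})\}-A^Tp^{k+1}&\in\partial_{a_k}f(x^{k+1}),\\
c_k^{-1}\{\nabla\psi(z^k)-\nabla\psi(z^{k+1})\}+p^{k+1}&\in\partial_{b_k}g(z^{k+1}).
\end{aligned}\tag{3}$$

**Step 3:** Put $y^{k+1}=y^k+c_k(Ax^{k+1}-z^{k+1})$, increase $k$ by one, and return to Step 1.

The function $h(u)=\varphi(x)+\psi(z)$ is a Bregman function with zone $S=S_X\times S_Z$. It is boundary coercive if $\varphi$ and $\psi$ are. We write
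$$D=D_h,\qquad r^k=Bu^k,\qquad\epsilon_k=a_k+b_k,\qquad \ell_k=\min_{0\le j\le k}c_j,$$
and
$$P_k=D(u^{k+1},u^k)+\frac{c_k^2}2\|r^k\|^2,\qquad Q_k=\frac{c_k^2}2\|r^{k+1}-r^k\|^2+c_k\epsilon_k .$$

For general Bregman functions we select the parameters as follows.

**Backtracking rule.** Fix $\hat c>0$ and $\sigma\in(0,1)$, and put $\ell_{-1}=\hat c$ and $\tau_0=1$. At iteration $k$:

**(R1)** Take any trial value $c_k\in\{\hat c,\hat c/2,\hat c/4,\dots\}$ with $c_k\ge\ell_{k-1}$.

**(R2)** Put $\ell_k=\min\{c_k,\ell_{k-1}\}$, and carry out Steps 1 and 2 with $\epsilon_k\le\ell_k/\tau_k^2$. Accept the trial if
$$\frac{c_k^2}2\|r^{k+1}-r^k\|^2\le\sigma P_k+\frac{c_k\ell_k}{\tau_k^2}. \tag{4}$$
If (4) fails, or if (3) has no solution, halve $c_k$ and repeat (R2).

**(R3)** After acceptance, put $\tau_{k+1}=\tau_k+c_k\ell_k$ and go to Step 3.

The last term in (4) is summable over $k$, so it does no harm to the usual estimates. Yet the factor $1/\tau_k^2$ becomes small only after $\sum_{j<k}c_j\ell_j$ has become large. This prevents the step sizes from decreasing too fast.

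## 4 Convergence Analysis

We keep the two assumptions of [11] on the problem:

**(A1)** $L$ has a saddle point.

**(A2)** $\operatorname{dom}f\subseteq\overline{S_X}$ and $\operatorname{dom}g\subseteq\overline{S_Z}$.

In place of (1) and (2), we consider the following conditions on a generated sequence:

**(B1)** There are $\sigma\in[0,1)$ and $e_k\ge0$ with $\sum e_k<\infty$ such that $Q_k\le\sigma P_k+e_k$ for all $k$.

**(B2)** $\sum_k c_k\ell_k=\infty$.

For nonincreasing step sizes, (B2) reads $\sum c_k^2=\infty$. We first show that these four conditions imply convergence, and then verify (B1) and (B2) for specific choices of the parameters. Put
$$E_k(u,y)=D(u,u^k)+\frac12\|y-y^k\|^2,\qquad G_k(y)=L(u^{k+1},y)-F^* .$$
Note that $G_k(y)\ge0$ for $y\in Y^*$.

**Lemma 3** *Assume (A2). For all $u\in\operatorname{dom}F$ and $y\in\Re^m$, each iteration satisfies*
$$c_k\{L(u^{k+1},p^{k+1})-L(u,p^{k+1})\}\le D(u,u^k)-D(u,u^{k+1})-D(u^{k+1},u^k)+c_k\epsilon_k, \tag{5}$$
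$$c_k\{L(u^{k+1},y)-L(u,p^{k+1})\}\le E_k(u,y)-E_{k+1}(u,y)-P_k+Q_k . \tag{6}$$

**Proof** By (3), the left-hand side of (5) is at most
$$\langle\nabla h(u^{k+1})-\nabla h(u^k),u-u^{k+1}\rangle+c_k\epsilon_k .$$
This equals the right-hand side by the three-point identity [6]. Next, the relations $p^{k+1}=y^k+c_kr^k$ and $y^{k+1}=y^k+c_kr^{k+1}$ give
$$c_k\langle y-p^{k+1},r^{k+1}\rangle=\frac12\|y-y^k\|^2-\frac12\|y-y^{k+1}\|^2-\frac{c_k^2}2\|r^k\|^2+\frac{c_k^2}2\|r^{k+1}-r^k\|^2 .$$
Adding this identity to (5) yields (6). ∎

**Proposition 1** *Assume (A1), (A2) and (B1). For every saddle point $(u^*,y^*)$, the sequence $\{E_k(u^*,y^*)\}$ converges, and*
$$\sum_k\big\{c_kG_k(y^*)+P_k+Q_k+c_k^2\|r^{k+1}\|^2\big\}<\infty. \tag{7}$$
*Moreover, $\{u^k\}$, $\{y^k\}$ and $\{p^k\}$ are bounded, $p^{k+1}-y^k\to0$, and $y^{k+1}-y^k\to0$.*

**Proof** Since $L(u^*,p^{k+1})=F^*$, (6) and (B1) give
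$$E_{k+1}(u^*,y^*)+c_kG_k(y^*)+(1-\sigma)P_k\le E_k(u^*,y^*)+e_k . \tag{8}$$
Thus $E_k(u^*,y^*)+\sum_{j\ge k}e_j$ is nonnegative and nonincreasing. It follows that $E_k(u^*,y^*)$ converges and that $c_kG_k(y^*)$ and $P_k$ are summable. By (B1), $Q_k$ is summable too. Condition (iii) gives the boundedness of $\{u^k\}$. The remaining assertions follow from
$$\|p^{k+1}-y^k\|^2=c_k^2\|r^k\|^2\le2P_k,\qquad \|y^{k+1}-y^k\|^2=c_k^2\|r^{k+1}\|^2\le4(P_k+Q_k).\qquad∎$$

At this stage, the proof of [11, Proposition 2] passes to the limit in (5) along a convergent subsequence. That route is closed when $c_k\to0$. Even for constant step sizes it needs an additional argument at the boundary of $S$, because $D(u,u^k)-D(u,u^{k+1})$ need not tend to zero there. For instance, take $A=0$, $f(x)=x$ on $x\ge0$, $\varphi(x)=x\log x+x^2/2$, and exact steps with $c_k=c$. Then $D_\varphi(x,x^k)-D_\varphi(x,x^{k+1})\to-cx$.

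We work instead with the weighted means
$$M_N[\alpha_k]=\frac1{t_N}\sum_{k<N}c_k\alpha_k,\qquad t_N=\sum_{k<N}c_k .$$
Under (B2) we have $t_N\to\infty$, so finitely many terms do not affect the limits of these means.

**Proposition 2** *Assume (A1), (A2), (B1) and (B2). There are a saddle point $(\bar u,\bar y)$ and an infinite index set $\mathcal N$ such that*
$$M_N\big[\|u^{k+1}-\bar u\|\big]\to0,\qquad M_N[p^{k+1}]\to\bar y\qquad(N\to\infty,\ N\in\mathcal N). \tag{9}$$

**Proof** Fix $y^*\in Y^*$ and put $\Delta_k=\|r^{k+1}\|^2+G_k(y^*)\ge0$. Since $\ell_k\le\min\{c_0,c_k\}$, (7) gives $\sum\ell_kc_k\Delta_k<\infty$. Lemma 2, with $\alpha_k=c_k\Delta_k$ and $\beta_k=c_k$, provides an infinite set $\mathcal N$ along which $M_N[\Delta_k]\to0$. In particular, $\liminf\Delta_k=0$.

Suppose that $\Delta_k\to0$ and $u^{k+1}\to u$ along a subsequence. Then $Bu=0$, and $L(u,y^*)\le F^*$ by lower semicontinuity, so $u\in U^*$. Hence $\{u^k\}$ has an accumulation point $\bar u\in U^*$.

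It has no other accumulation point $u'\in U^*$. Indeed, by Proposition 1,
$$D(\bar u,u^k)-D(u',u^k)=E_k(\bar u,y^*)-E_k(u',y^*)$$
would have a limit. Along a subsequence tending to $\bar u$, the term $D(\bar u,u^k)$ tends to zero by (iv), while $D(u',u^k)$ stays away from zero by Lemma 1. So the limit would be negative. Exchanging $\bar u$ and $u'$ shows that it would also be positive.

It follows by compactness that, for each $\rho>0$, there is $\theta>0$ such that $\Delta_k\ge\theta$ for all large $k$ with $\|u^{k+1}-\bar u\|\ge\rho$. With $C=\sup_k\|u^k-\bar u\|$, we obtain
$$\|u^{k+1}-\bar u\|\le\rho+C\Delta_k/\theta\qquad\text{for all large }k .$$
Taking means and letting $\rho\to0$ proves the first limit in (9).

Since $\{p^k\}$ is bounded, we may shrink $\mathcal N$ so that $M_N[p^{k+1}]$ converges to some $\bar y$. Sum (6) with $y=y^*$, and use (B1) and $L(u^{k+1},y^*)\ge F^*$. As $L(u,\cdot)$ is affine, this gives
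$$F^*-L\big(u,M_N[p^{k+1}]\big)\le\frac1{t_N}\Big\{E_0(u,y^*)+\sum_ke_k\Big\}\qquad(u\in\operatorname{dom}F).$$
In the limit, $L(u,\bar y)\ge F^*$. Hence $\bar y\in Y^*$. ∎

The next proposition passes from these means to the whole sequence.

**Proposition 3** *Under the assumptions of Proposition 2, $E_k(\bar u,\bar y)\to0$.*

**Proof** Write $E_k=E_k(\bar u,\bar y)$, $G_k=G_k(\bar y)$ and $d^k=y^k-\bar y$. By Proposition 1, $E_k$ has a finite limit $E_\infty\ge0$, and $\sum c_kG_k<\infty$. All limits in $N$ are taken along $\mathcal N$. Fix an index $i\ge0$.

Let $\chi$ be a function on $S$ that is bounded on $\{u^k\}$ and satisfies $\chi(u)\to0$ as $u\to\bar u$. For each $\rho>0$ there is $C_\rho$ with $|\chi(u^k)|\le\rho+C_\rho\|u^k-\bar u\|$ for all $k$. So (9) gives $M_N[\chi(u^{k+1})]\to0$. This applies to $\chi=D(\bar u,\cdot)$ by (iv) and Proposition 1, and to $\chi=D(\cdot,u^i)-D(\bar u,u^i)$ by (i). Therefore
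$$M_N[D(\bar u,u^{k+1})]\to0,\qquad M_N[D(u^{k+1},u^i)]\to D(\bar u,u^i). \tag{10}$$
The vectors $d^k$, $d^{k+1}$ and $p^{k+1}-\bar y$ are bounded, and their differences tend to zero. Hence the first limit in (10) implies
$$M_N\Big[\frac12\|d^{k+1}\|^2\Big]\to E_\infty,\qquad M_N\big[\langle p^{k+1}-\bar y,d^k\rangle\big]\to2E_\infty . \tag{11}$$

Define $q^i=0$ and $q^{k+1}=\sum_{j=i}^kc_j(p^{j+1}-\bar y)$ for $k\ge i$. For a fixed $k\ge i$, apply (6) at the iterations $j=i,\dots,k$, always with the comparison point $(u,y)=(u^{k+1},\bar y)$. The left-hand side at iteration $j$ is
$$c_j\big\{G_j-G_k-\langle p^{j+1}-\bar y,r^{k+1}\rangle\big\}.$$
The terms $E_j(u^{k+1},\bar y)$ on the right telescope, and $E_{k+1}(u^{k+1},\bar y)=\frac12\|d^{k+1}\|^2$. Since $G_j$, $G_k$ and $P_j$ are nonnegative, summing over $j$ gives
$$\frac12\|d^{k+1}\|^2-\langle q^{k+1},r^{k+1}\rangle\le D(u^{k+1},u^i)+\frac12\|d^i\|^2+t_{k+1}G_k+\sum_{j\ge i}Q_j . \tag{12}$$

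We now multiply (12) by $c_k/t_N$ and sum over $k=i,\dots,N-1$. Because $c_kr^{k+1}=d^{k+1}-d^k$ and $q^i=0$, summation by parts yields
$$-\sum_{k=i}^{N-1}c_k\langle q^{k+1},r^{k+1}\rangle=\sum_{k=i}^{N-1}c_k\langle p^{k+1}-\bar y,d^k\rangle-\langle q^N,d^N\rangle . \tag{13}$$
By (9), $q^N/t_N\to0$. So (11) and (13) show that the averaged left-hand side of (12) tends to $3E_\infty$.

On the right-hand side, dominated convergence for the series $\sum c_kG_k$ gives
$$M_N[t_{k+1}G_k]=\sum_{k<N}\frac{t_{k+1}}{t_N}\,c_kG_k\to0 .$$
Using the second limit in (10), we conclude that
$$3E_\infty\le D(\bar u,u^i)+\frac12\|d^i\|^2+\sum_{j\ge i}Q_j=E_i+\sum_{j\ge i}Q_j .$$
Letting $i\to\infty$ and using (7), we get $3E_\infty\le E_\infty$. Hence $E_\infty=0$. ∎

**Theorem 1** *Let $\varphi$ and $\psi$ be Bregman functions, and assume (A1) and (A2). Every sequence $\{(x^k,z^k,y^k)\}$ generated by the NPCPMM that satisfies (B1) and (B2) converges to a saddle point of $L$.*

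**Proof** Proposition 3 gives $y^k\to\bar y$ and $D(\bar u,u^k)\to0$. Since $\{u^k\}$ is bounded, Lemma 1 gives $u^k\to\bar u$. ∎

The backtracking rule enforces (B1) and (B2). Besides boundary coerciveness, we only add the assumption that $\operatorname{dom}F$ meets $S$, without which Step 2 could never be carried out.

**Theorem 2** *Let $\varphi$ and $\psi$ be boundary coercive Bregman functions. Assume (A1), (A2) and $\operatorname{dom}F\cap S\ne\emptyset$. Then the backtracking rule accepts a step after finitely many trials at each iteration, and the generated sequence converges to a saddle point of $L$.*

**Proof** Every accepted step satisfies $Q_k\le\sigma P_k+e_k$ with $e_k=2c_k\ell_k/\tau_k^2$. Since $\tau_{k+1}\le(1+\hat c^2)\tau_k$, the sum over the accepted steps satisfies
$$\sum_ke_k\le2(1+\hat c^2)\sum_k\Big(\frac1{\tau_k}-\frac1{\tau_{k+1}}\Big)\le2(1+\hat c^2). \tag{14}$$
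Fix a saddle point $(u^*,y^*)$. Inequality (8) holds for each accepted step, so every iterate that is reached satisfies
$$E_k(u^*,y^*)\le K:=E_0(u^*,y^*)+2(1+\hat c^2).$$
In particular, $u^k$ lies in the bounded set $W=\{v\in S\mid D(u^*,v)\le K\}$. Let $\omega_s$ denote the constants of Lemma 1 for this set.

*Small trial steps have solutions, and these are uniformly bounded.* Consider a trial value $c\le\hat c$ at iteration $k$. Put $p=y^k+cr^k$ and
$$\Phi(u)=c\{L(u,p)-F^*\}+D(u,u^k).$$
There is $C_1>0$, independent of $k$ and $c$, such that $|\langle p-y^*,Bu\rangle|\le C_1(1+\|u-u^k\|)$ for all $u$. Suppose that $c\le\omega_1/(4C_1)$. Since $L(u,y^*)\ge F^*$, Lemma 1 gives
$$\Phi(u)\ge\frac{\omega_1}2\|u-u^k\|\qquad\text{whenever }\|u-u^k\|\ge1 . \tag{15}$$
Thus the closed proper convex function $\Phi$ has a minimizer. The open set $S$ meets the relative interior of $\operatorname{dom}F$, so the subdifferential sum rule [18, Theorem 23.8] applies. It shows that $h$ has a subgradient at the minimizer. By boundary coerciveness the minimizer lies in $S$, and it solves (3) for any tolerances.

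Let $u^+$ be any solution of (3) allowed in (R2). Inequality (5) with $u=u^*$ gives $\Phi(u^+)\le K+\hat c^2$. By (15),
$$\|u^+-u^k\|\le R:=\max\{1,\ 2(K+\hat c^2)/\omega_1\}.$$

*Small trial steps are accepted.* For $\bar\tau\ge1$, put $s=1/(\bar\tau\|B\|)$ and
$$\gamma(\bar\tau)=\min\left\{\frac{\omega_1}{4C_1},\ \frac{\sqrt{2\sigma\omega_ss}}{\|B\|R}\right\}>0 .$$
We claim that a trial value $c$ is accepted whenever
$$\tau_k\le\bar\tau\qquad\text{and}\qquad c\le\min\{\gamma(\bar\tau),\ell_{k-1}\}. \tag{16}$$
In this case $\ell_k=c$. If $\|u^+-u^k\|\le s$, the left-hand side of (4) is at most $c^2/(2\bar\tau^2)\le c\ell_k/\tau_k^2$. Otherwise it is at most
$$\frac{c^2}2\|B\|^2R^2\le\sigma\omega_ss\le\sigma D(u^+,u^k).$$
This proves the claim. Taking $\bar\tau=\tau_k$ shows that each iteration needs finitely many trials. An infinite sequence is therefore generated, and it satisfies (B1) by (14).

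*Condition (B2) holds.* Otherwise $\tau_k\le\bar\tau$ for some $\bar\tau$ and all $k$. If an accepted step has $c_k<\ell_{k-1}$, then $2c_k\le\ell_{k-1}$, and $2c_k$ was tried and rejected. By (16), $2c_k>\gamma(\bar\tau)$. Consequently
$$c_k\ge\ell_k\ge\min\{\hat c,\gamma(\bar\tau)/2\}\qquad\text{for all }k .$$
This forces $\tau_k\to\infty$, a contradiction. Theorem 1 now applies. ∎

If $h$ grows faster than linearly, as in the examples after Definition 2, then $\Phi$ has a minimizer for every $c$. In that case a trial can be rejected only by the test (4).

We turn to parameters fixed in advance. Suppose that, for some $\mu,\nu>0$,
$$\begin{gathered}
D_\varphi(x,x')\ge\frac\mu2\|x-x'\|^2,\qquad D_\psi(z,z')\ge\frac\nu2\|z-z'\|^2,\\
\limsup_{k\to\infty}\kappa c_k^2<1,\qquad\text{where }\kappa=\frac{\|A\|^2}\mu+\frac1\nu .
\end{gathered}\tag{17}$$

**Theorem 3** *(a) Let $\varphi$ and $\psi$ be Bregman functions, and assume (A1), (A2) and (17). If $\sum c_k\ell_k=\infty$ and $\sum c_k\epsilon_k<\infty$, then every sequence generated by the NPCPMM converges to a saddle point of $L$.*

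*(b) Let $\{c_k\}$ be positive and nonincreasing, and let $\epsilon_k\ge0$. The conclusion of (a) holds for all problems and Bregman functions satisfying (A1), (A2) and (17) if and only if*
$$\sum_kc_k^2=\infty\qquad\text{and}\qquad\sum_kc_k\epsilon_k<\infty . \tag{18}$$

**Proof** (a) The Cauchy–Schwarz inequality gives
$$\|r^{k+1}-r^k\|^2\le\kappa\{\mu\|x^{k+1}-x^k\|^2+\nu\|z^{k+1}-z^k\|^2\}\le2\kappa P_k .$$
Hence, for some $\sigma<1$, we have $Q_k\le\sigma P_k+c_k\epsilon_k$ for all large $k$. Taking $e_k=Q_k$ for the remaining indices gives (B1), and Theorem 1 applies.

(b) Sufficiency follows from (a). For necessity, let $n=m=1$, let $g$ be the indicator function of $\{0\}$, and let $z^0=0$, so that $z^k=0$ for all $k$. Take $\varphi=\psi=\frac\lambda2|\cdot|^2$ with $\lambda>4c_0^2$. For $|A|\le1$, both (1) and (17) hold with $\mu=\nu=\lambda/2$.

Suppose that $\sum c_k^2<\infty$. Take $f=0$ and $A=1$, so that the origin is the only saddle point. Exact solutions of (3) are admissible for any tolerances, and they give
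$$x^{k+1}=(1-c_k^2/\lambda)x^k-(c_k/\lambda)y^k,\qquad y^{k+1}=y^k+c_kx^{k+1}.$$
This linear map has determinant $1-c_k^2/\lambda$. Since $\prod_k(1-c_k^2/\lambda)>0$, the products of these maps do not tend to zero. So the iterates from some starting point do not tend to the origin.

Suppose that $\sum c_k\epsilon_k=\infty$. Take $A=0$, let $f$ be the indicator function of $[-1,1]$, and let $a_k=\epsilon_k$ and $b_k=0$. For $x\in[-1,1]$, the set $\partial_{\epsilon_k}f(x)$ contains $[-\epsilon_k/2,\epsilon_k/2]$. Hence (3) allows every $x^{k+1}\in[-1,1]$ with $|x^{k+1}-x^k|\le c_k\epsilon_k/(2\lambda)$. The iterates can therefore travel between $-1$ and $1$ infinitely often. ∎

Under (1) and (2), we have $\kappa c_k^2<1/2$, $c_k\ell_k>\delta^2$ and $\sum c_k\epsilon_k<\infty$. Thus Theorem 3(a) contains [11, Theorem 1], including the case of boundary solutions. If $c_k\to0$, the last inequality in (17) holds automatically.

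We can also say exactly which errors are compatible with (18).

**Corollary 1** *Given $\epsilon_k\ge0$, a positive nonincreasing sequence $\{c_k\}$ satisfying (18) exists if and only if*
$$\liminf_{N\to\infty}\frac1{\sqrt N}\sum_{k<N}\epsilon_k=0 . \tag{19}$$
*In that case it can be chosen with $c_k\to0$.*

**Proof** Assume (19). Put $N_0=0$, and choose positive integers $N_j\ge2N_{j-1}$ with $N_j^{-1/2}\sum_{k<N_j}\epsilon_k\le2^{-j}$. Let $c_k=N_j^{-1/2}$ for $N_{j-1}\le k<N_j$. The $j$th block contributes at least $1/2$ to $\sum c_k^2$ and at most $2^{-j}$ to $\sum c_k\epsilon_k$.

Conversely, suppose that (18) holds and (19) fails. From $c_N\sum_{k<N}\epsilon_k\le\sum_kc_k\epsilon_k$ we get $c_N=O(N^{-1/2})$, and hence $t_N=O(\sqrt N)$. So $t_N^{-1}\sum_{k<N}\epsilon_k$ has a positive lower limit. This contradicts Lemma 2 with $\ell_k=\beta_k=c_k$ and $\alpha_k=\epsilon_k$. ∎

## 5 Counterexamples

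Both examples use $n=m=1$, $A=1$, $f=0$, and the indicator function of $\{0\}$ as $g$. We take $\psi(z)=z^2$ and $z^0=0$, and solve the subproblems exactly. The origin is the only saddle point. With $v^k=\varphi'(x^k)$, the NPCPMM becomes
$$v^{k+1}=v^k-c_k(y^k+c_kx^k),\qquad y^{k+1}=y^k+c_kx^{k+1}. \tag{20}$$

**Example 1 (The step sizes in Theorem 2 cannot be fixed in advance)** Let $\{c_k\}$ be any positive sequence. We construct a Bregman function with zone $\Re$ for which (20) has an unbounded solution.

Put $x^0=v^0=0$ and $y^0=-1/c_0$, so that $v^1=1$. For $k\ge1$, (20) gives
$$v^{k+1}=v^k-c_ky^{k-1}-c_k(c_{k-1}+c_k)x^k .$$
Inductively, choose $x^k$ with the sign of $v^k$ and so large in modulus that
$$|x^k|\ge|x^{k-1}|+1,\qquad|v^{k+1}|\ge|v^k|+1 .$$
Let $\varphi'$ be the odd piecewise linear function that interpolates the values $\varphi'(|x^k|)=|v^k|$. It is continuous, strictly increasing and unbounded, so its primitive $\varphi$ satisfies (i), (ii) and (iv). For $x\ge\xi+1$,
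$$D_\varphi(\xi,x)=\int_\xi^x\{\varphi'(x)-\varphi'(s)\}\,ds\ge\varphi'(x)-\varphi'(\xi+1).$$
This estimate and symmetry give (iii). Boundary coerciveness is vacuous, and by construction $|x^k|\to\infty$.

Constant step sizes already fail for $\varphi(x)=x^4/4$. For every $c>0$, the recursion (20) with $c_k=c$ has the periodic solution
$$x^k=(-1)^k\frac{\sqrt3}2c,\qquad y^k=\frac c2x^k .$$

**Example 2 (Condition (B2) cannot be replaced by $\sum c_k^2=\infty$)** Let $\varphi(x)=\frac23|x|^{3/2}+\frac12x^2$, which has the form (1). Start from $x^0=0$ and $y^0=1$, with step sizes $c_k\le1$. Since $\varphi'(x)=x+\operatorname{sign}(x)\sqrt{|x|}$, we have
$$|x^{k+1}-x^k|\le|v^{k+1}-v^k|,\qquad|x^k|\le|v^k|^2 .$$
For $E_k=E_k(0,0)$, inequality (6) is an equality, namely $E_k-E_{k+1}=P_k-Q_k$. Also $0\le Q_k\le P_k$. Hence $E_k\le E_0=1/2$, which gives $|x^k|,|y^k|\le1$ and $|v^{k+1}-v^k|\le2c_k$. Therefore
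$$P_k\le|v^{k+1}-v^k|\,|x^{k+1}-x^k|+\frac12c_k^2|x^k|^2\le5c_k^2 .$$
If moreover $|v^k|\le c_k$, then $|x^k|\le c_k^2$ and $|x^{k+1}|\le9c_k^2$, and the same estimate gives $P_k\le21c_k^3$.

Let $\delta_i=1/(10\sqrt i)$ for $i\ge1$. In stage $i$, use the step sizes $\delta_i^2/j$, $j=1,2,\dots$, until $|v^k|\le\delta_i$. Then take one step of size $\delta_i$ and begin the next stage.

Each stage is finite. Indeed, the small steps change $v^k$ by at most $2\delta_i^2<\delta_i$, so $v^k$ cannot jump across $[-\delta_i,\delta_i]$. In an infinite stage, $x^k$ would keep its sign and stay away from zero. Then $y^k$ would be unbounded, because the harmonic series diverges.

Stage $i$ decreases $E_k$ by at most $10\delta_i^4+21\delta_i^3\le22\delta_i^3$, and $22\sum_i\delta_i^3<1/4$. So $E_k>1/4$ for all $k$, and the iterates do not converge to the saddle point. Yet $c_k\to0$, condition (17) holds, and $\sum c_k^2\ge\sum\delta_i^2=\infty$. Thus, in contrast with the classical PPA [3], divergence of $\sum c_k^2$ is not sufficient for nonmonotone step sizes.

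## 6 Conclusion

Under the saddle point and domain assumptions of Section 4, the NPCPMM with backtracking converges for all boundary coercive Bregman functions, with no added quadratic term. For strongly convex Bregman functions and nonincreasing step sizes satisfying (17), the two series conditions (18) characterize guaranteed convergence.

We have kept conditions (i)–(iv). They exclude the logarithmic barrier and, for bounded zones and boundary coercive functions, force the closure of the zone to be a polytope [17]. Extensions beyond this class, rates under vanishing step sizes, and the corresponding question for the nonlinear versions [8, 12] of the proximal method of multipliers [19] with inequality constraints are not treated here.
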